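\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{main-question}{Main Question}

\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\QQ{\mathbb{Q}}
\def\CC{\mathbb{C}}
\def\sN{\mathcal{N}}
\def\e{\varepsilon}
\def\rank{\operatorname{rank}}
\def\tr{\operatorname{tr}}
\def\adj{\operatorname{adj}}
\def\lk{\operatorname{lk}}
\def\st{\operatorname{st}}
\def\GL{\mathrm{GL}}

\title{Flexible memory networks of higher rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Curto, Degeratu and Itskov showed that a maximally flexible threshold-linear network has a rank $1$ completion when the clique complex $X$ of its constraint graph satisfies $H_1(X;\ZZ)=0$. They asked for the topological condition that governs higher ranks. We extend their theorem to networks in which the cliques of at most $k$ neurons are stable and all larger cliques are flexible; their setting is $k=1$. Our condition concerns low-dimensional representations of the fundamental groups of $X$ and its links. Under it, the only obstruction to a rank $k$ completion is a clique of $k+1$ neurons at the onset of oscillation. We prove that this obstruction cannot occur inside large cliques when $k\ge5$, and that it occurs in cliques of every size at least $3$ when $k=2$. For symmetric networks we prove a converse. For $k=1$, the necessary and sufficient condition is $H^1(X;\ZZ_2)=0$.
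\end{abstract}

\begin{small}
\tableofcontents
\end{small}

\section{Introduction}

A recurrent network can learn quickly if small changes in its synaptic weights suffice to store or erase a pattern. Curto, Degeratu and Itskov \cite{CDI} made this idea precise for threshold-linear networks, and related the networks with the most flexible patterns to matrices of rank $1$. In those networks, every pattern of two or more interconnected neurons can be erased by an arbitrarily small perturbation.

Here we study networks that hold their small patterns securely and are as flexible as possible on the rest. We show that the size of the secure patterns then determines the rank, subject to a topological condition and a dynamical one. This addresses the question, left open in \cite{CDI}, of how the topological hypothesis should be generalized to completions of higher rank. The main results are Theorems~\ref{thm:main}, \ref{thm:sharp} and \ref{thm:unconstrained}.

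\subsection{Stable and flexible cliques}

We use the framework of \cite{CDI}. Let $G$ be a simple graph on $\{1,\dots,n\}$, with clique complex $X(G)$. A network $(J,D)_G$ has dynamics
\[
\dot x=-Dx+[Jx+b]_+ ,
\]
where $D$ is a positive diagonal matrix and $J_{ij}=0$ for distinct non-adjacent $i,j$. The matrix
\[
M=-D+J
\]
is required to have negative diagonal. The set of these networks is $\sN(G)$, and a network is {\em symmetric} if $J$ is.

A square matrix is {\em stable}, {\em marginal} or {\em unstable} according as the largest real part of its eigenvalues is negative, zero or positive. We apply the same words to a clique $\sigma$ through its principal submatrix $M_\sigma$. The stable cliques model stored memories; see \cite{HSS,CDI} for their relation to fixed points of the dynamics.

A stable clique is {\em maximally stable} if no clique properly containing it is stable. An unstable clique is {\em minimally unstable} if none of its proper subsets is unstable. A clique is {\em flexible} if arbitrarily small perturbations of $J$ can make it maximally stable, and others can make it minimally unstable. Perturbations may change the diagonal and the entries on edges of $G$. By continuity of eigenvalues, flexible cliques are marginal.

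The {\em rank} of a network is $\rank M$. A {\em completion} is a real matrix that agrees with $M$ on the diagonal and on the edges of $G$. The main theorem of \cite{CDI} is the following.

\begin{theorem}[\cite{CDI}]\label{thm:CDI}
If $H_1(X(G);\ZZ)=0$, then each network with the largest number of flexible cliques in $\sN(G)$ has a rank $1$ completion.
\end{theorem}

\subsection{Networks whose small patterns are stable}

\begin{definition}[maximal flexibility at level $k$]
For $k\ge1$, let $\sN_k(G)$ be the set of networks in $\sN(G)$ whose nonempty cliques of at most $k$ neurons are all stable. A network is {\em maximally flexible in $\sN_k(G)$} if it has the largest number of flexible cliques in this set.
\end{definition}

\noindent Single neurons are always stable, so $\sN_1(G)=\sN(G)$. We will see in Section~\ref{sec:damped} that a network in $\sN_k(G)$ is maximally flexible exactly when all its cliques of more than $k$ neurons are flexible.

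\begin{main-question}
When does a maximally flexible network in $\sN_k(G)$ have a rank $k$ completion?
\end{main-question}

A marginal $2\times2$ matrix with negative diagonal is singular. Larger matrices can instead be marginal because of a pair of nonzero imaginary eigenvalues, and this creates a new difficulty for $k\ge2$.

\begin{definition}[oscillatory clique]
A clique $\sigma$ of a network in $\sN_k(G)$ is {\em oscillatory} if $|\sigma|=k+1$ and $M_\sigma$ is marginal and nonsingular.
\end{definition}

\subsection{The topological condition}

For a clique $\tau$, let $\lk\tau$ be the subgraph of $G$ induced on the vertices outside $\tau$ that are adjacent to all of $\tau$. Let $\st\tau$ be the subgraph induced on these vertices together with $\tau$. We allow $\tau=\emptyset$, for which both graphs are $G$.

\begin{definition}[conditions $(T_k)$ and $(O_k)$]
The graph $G$ satisfies $(T_k)$ if, for every clique $\tau$ with $0\le|\tau|<k$, the graph $\lk\tau$ is nonempty and connected, and every homomorphism
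\[
\pi_1\big(X(\lk\tau)\big)\longrightarrow \GL_{k-|\tau|}(\RR)
\]
is trivial. The weaker condition $(O_k)$ is obtained by replacing $\GL_{k-|\tau|}(\RR)$ with the orthogonal group $O(k-|\tau|)$.
\end{definition}

\begin{example}
Complete graphs on at least $k$ vertices satisfy $(T_k)$. So does any $G$ for which $X(G)$ is a simply connected closed combinatorial manifold of dimension at least $k+1$, since the relevant links of nonempty cliques are spheres of dimension at least $2$.
\end{example}

\subsection{Statement of the main results}

In the following statements, $n_0(k)\ge k+2$ is an integer that depends only on $k$.

\begin{theorem}\label{thm:main}
Let $G$ satisfy $(T_k)$, and let $(J,D)_G$ be maximally flexible in $\sN_k(G)$. Then $(J,D)_G$ has a rank $k$ completion if and only if it has no oscillatory clique, and this completion is unique. The completion exists in each of the following cases:
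\begin{enumerate}
\item[(a)] $k=1$;
\item[(b)] the network is symmetric;
\item[(c)] $(\Lambda J,\Lambda D)_G$ is maximally flexible in $\sN_k(G)$ for all diagonal $\Lambda$ near the identity;
\item[(d)] $k\ge5$, and every clique of size $k+1$ lies in a clique of size $n_0(k)$.
\end{enumerate}
\end{theorem}

\noindent Hypothesis (c) says that flexibility survives small changes in the speeds of the individual neurons. Case (d) makes no further assumption on the weights, and it takes most of the work.

For symmetric networks, the topological condition is exactly what is needed for the conclusion to hold on $G$ and on the stars of its small cliques.

\begin{theorem}\label{thm:sharp}
A graph $G$ satisfies $(O_k)$ if and only if, for every clique $\tau$ with $0\le|\tau|<k$, every symmetric maximally flexible network in $\sN_k(\st\tau)$ has exactly one rank $k$ completion.
\end{theorem}

\noindent In particular, the links cannot be ignored. For $k\ge2$, the join of $K_{k-1}$ with a $4$-cycle has a contractible clique complex, yet the proof gives a symmetric maximally flexible network on it with no rank $k$ completion.

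When $k=1$ we obtain the optimal hypothesis for Theorem~\ref{thm:CDI}. It allows $H_1(X(G);\ZZ)$ to be any finite abelian group of odd order.

\begin{corollary}\label{cor:one}
Every maximally flexible network in $\sN(G)$ has a rank $1$ completion if and only if $H^1(X(G);\ZZ_2)=0$.
\end{corollary}

For unconstrained networks there is no topological obstruction, and the answer to the Main Question depends on $k$.

\begin{theorem}\label{thm:unconstrained}
\begin{enumerate}
\item[(i)] If $k\ge5$ and $n\ge n_0(k)$, every maximally flexible network in $\sN_k(K_n)$ has rank $k$.
\item[(ii)] For every $n\ge3$, some maximally flexible network in $\sN_2(K_n)$ has rank $3$.
\item[(iii)] For every $k\ge2$, some maximally flexible network in $\sN_k(K_{k+1})$ has rank $k+1$.
\end{enumerate}
\end{theorem}

Finally, our hypotheses on $G$ hold for a wide range of random graphs.

\begin{corollary}\label{cor:random}
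Fix $k$ and $\alpha<1/(k+2)$, and let $G$ be an Erd\H{o}s--R\'enyi graph with edge probability $p\ge n^{-\alpha}$. With probability tending to $1$, the graph $G$ satisfies $(T_k)$. If $k\ge5$ and $\alpha<1/n_0(k)$, then with probability tending to $1$ every maximally flexible network in $\sN_k(G)$ has a unique rank $k$ completion.
\end{corollary}

\noindent For $k=1$ the first assertion follows from Kahle's work \cite{Kahle}. In that case one can go further: DeMarco, Hamm and Kahn \cite{DHK} showed that $H^1(X(G);\ZZ_2)=0$ with high probability when $p\ge\sqrt{(3/2+\e)\ln n/n}$. Corollary~\ref{cor:one} therefore extends the range $\alpha<1/3$ of \cite{CDI} to $\alpha<1/2$.

\subsection{Discussion}

The idea of passing from vanishing principal minors to a cocycle on $X(G)$ comes from \cite{CDI}. The sequel \cite{CDI2} studies the patterns stored by symmetric perturbations of rank $1$ networks. The closest result we know in matrix completion is due to Shu \cite{Shu}. He classified the partial matrices with positive diagonal that are positive semidefinite of rank $1$ on each face of a complex $X$: up to diagonal congruence, they correspond to $H^1(X;\ZZ_2)$. This contains the matrix statement behind the symmetric case of Corollary~\ref{cor:one}. Positive semidefinite completions on chordal graphs go back to \cite{GJSW}, and uniqueness of generic low rank completions is studied through rigidity theory in \cite{SC}. Our transition matrices are the usual ones for a flat bundle; a similar alignment of local patches is used for graph realization in \cite{CLS}.

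Three questions remain. We do not know whether Theorem~\ref{thm:unconstrained}(i) holds for $k=3$ or $k=4$. Our proof uses compactness, and we give no explicit value for $n_0(k)$. We also do not know whether $(T_k)$ can be replaced by $(O_k)$ for nonsymmetric networks in general.

Section~\ref{sec:matrices} contains the results on matrices. In Section~\ref{sec:networks} we construct flexible networks and prove the statements above.

\section{Matrix-theoretic results}\label{sec:matrices}

This section makes no reference to networks. A real square matrix is {\em $k$-critical} if its principal submatrices of order at most $k$ are stable and all larger ones are marginal. For index sets $\sigma,\tau$, we write $M_{\sigma\tau}$ for the submatrix with rows $\sigma$ and columns $\tau$.

A nonzero polynomial over an algebraically closed field is {\em paired} if it is divisible by $z^2-c$ for some scalar $c$. A matrix is paired if its characteristic polynomial is. We use three elementary facts.
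\begin{itemize}
\item A nonsingular marginal matrix is paired.
\item If $zf(z)$ is paired and $f(0)\ne0$, then $f$ is paired.
\item If $M$ has eigenvalues $\lambda_i$, then
\[
P(M)=\prod_{i<j}(\lambda_i+\lambda_j)\qquad\text{and}\qquad R(M)=\prod_{i,j}(\lambda_i+\lambda_j)
\]
are integer polynomials in the entries of $M$. The first vanishes exactly when $M$ is paired, and the second exactly when $M$ is paired or singular.
\end{itemize}

\subsection{Principal minors and rank}

\begin{lemma}\label{lem:local}
Let $M$ be a $k$-critical matrix of order at least $k$ whose principal minors of order $k+1$ vanish. Then $\rank M=k$.
\end{lemma}

\begin{proof}
Let $|\sigma|=k+2$. The diagonal of $\adj M_\sigma$ is zero. If $M_\sigma$ were nonsingular, the reciprocals of its eigenvalues would sum to zero. Their real parts are nonpositive, so all the eigenvalues would be imaginary, contradicting $\tr M_\sigma<0$.

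If $M_\sigma$ had rank $k+1$, then $\adj M_\sigma=xy^T$ for nonzero right and left null vectors $x,y$. Their supports would be disjoint. Each support indexes a singular principal submatrix, and so has at least $k+1$ elements. This is impossible, since $2k+2>k+2$.

Thus all principal submatrices of order $k+1$ or $k+2$ have rank $k$. For a fixed $k$-set $\tau$, every entry $M_{pq}-M_{p\tau}M_\tau^{-1}M_{\tau q}$ of the Schur complement therefore vanishes.
\end{proof}

\subsection{Gluing local completions}

A {\em partial matrix} on $G$ has specified entries on the diagonal and in both positions belonging to each edge. It is {\em locally of rank $k$} if $\rank M_\sigma=\min(|\sigma|,k)$ for every clique $\sigma$. We call it {\em definite} if, in addition, it is symmetric and $M_\sigma$ is negative definite for all cliques of size at most $k$.

Let $M$ be locally of rank $k$, and let $\tau$ be a clique. Additivity of rank and inertia under Schur complements gives the following.
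\begin{enumerate}
\item[(S1)] If $|\tau|<k$, the Schur complement $M/\tau$ is a partial matrix on $\lk\tau$, locally of rank $k-|\tau|$. Its completions of that rank correspond bijectively to the rank $k$ completions of $M|_{\st\tau}$. If $M$ is definite, so is $M/\tau$, and the bijection preserves negative semidefiniteness.
\item[(S2)] If $|\tau|\ge k$, then $M|_{\st\tau}$ has exactly one rank $k$ completion. Its entries are $M_{p\beta}M_\beta^{-1}M_{\beta q}$, for any $k$-subset $\beta$ of $\tau$. It is negative semidefinite if $M$ is definite.
\end{enumerate}

A {\em cocycle} with values in a group $\Gamma$ assigns $g_{ij}\in\Gamma$ to each ordered pair of equal or adjacent vertices, so that $g_{ij}g_{jl}=g_{il}$ whenever $\{i,j,l\}$ is a clique. It is {\em trivial} if $g_{ij}=h_ih_j^{-1}$ for some $h_i\in\Gamma$. For connected $G$, the edge-path presentation of the fundamental group shows that all cocycles are trivial if and only if all homomorphisms $\pi_1(X(G))\to\Gamma$ are trivial.

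\begin{lemma}[gluing]\label{lem:glue}
Let $M$ be locally of rank $k$ on $G$. Suppose that every clique lies in a clique of size at least $k$, and that $M|_{\st\tau}$ has exactly one rank $k$ completion for each nonempty clique $\tau$. Write the completion on $\st\{i\}$ as $(v^i_pu^i_q)_{p,q}$, with row vectors $v^i_p$ and column vectors $u^i_q$ of length $k$. Then there is a unique cocycle $g_{ij}\in\GL_k(\RR)$ with
\[
u^i_p=g_{ij}u^j_p,\qquad v^i_p=v^j_pg_{ij}^{-1}\qquad\text{for }p\in\st\{i,j\}.
\]
The matrix $M$ has a rank $k$ completion if and only if this cocycle is trivial. If $G$ is connected, there is at most one such completion.
\end{lemma}

\begin{proof}
The star of any clique contains a $k$-clique, so every completion on it has rank at least $k$. For adjacent $i,j$, the completions on $\st\{i\}$ and $\st\{j\}$ therefore both restrict to the unique rank $k$ completion on $\st\{i,j\}$. Two factorizations of a rank $k$ matrix through $\RR^k$ differ by a unique element of $\GL_k(\RR)$, and this defines $g_{ij}$. For a triangle $\{i,j,l\}$, the vectors $u^l_p$ with $p\in\st\{i,j,l\}$ span $\RR^k$. Hence $g_{ij}g_{jl}=g_{il}$.

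If $g_{ij}=h_ih_j^{-1}$, then
\begin{equation}\label{eq:completion}
\bar M_{pq}=v_p^p\,h_ph_q^{-1}\,u_q^q
\end{equation}
is a rank $k$ completion, since it equals $v^p_pu^p_q=M_{pq}$ when $p,q$ are equal or adjacent.

Conversely, a rank $k$ completion $(v_pu_q)$ restricts to the given one on each $\st\{i\}$. Thus $u^i_p=h_iu_p$ and $v^i_p=v_ph_i^{-1}$ for some $h_i$. It follows that $g_{ij}=h_ih_j^{-1}$ and that the completion is \eqref{eq:completion}. If $G$ is connected, the cocycle determines the $h_i$ up to a common right factor, which does not affect \eqref{eq:completion}.
\end{proof}

\begin{proposition}\label{prop:completion}
Let $M$ be locally of rank $k$ on $G$. If $G$ satisfies $(T_k)$, then $M$ has exactly one rank $k$ completion. If $M$ is definite, then $(O_k)$ suffices, and the completion is negative semidefinite.
\end{proposition}

\begin{proof}
We induct on $k$. The links of cliques of size less than $k$ are nonempty, so every clique lies in one of size at least $k$. If $0<|\tau|<k$, then $\lk\tau$ satisfies $(T_{k-|\tau|})$. By induction and (S1), there is exactly one rank $k$ completion on $\st\tau$. For $|\tau|\ge k$ this is (S2), which covers all nonempty cliques when $k=1$. So Lemma~\ref{lem:glue} applies. The condition at $\tau=\emptyset$ makes $G$ connected and the cocycle trivial.

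In the definite case the same induction gives negative semidefinite local completions, so we may take $v^i_p=-(u^i_p)^T$. Then $g_{ij}\in O(k)$. Under $(O_k)$ we can choose $h_i\in O(k)$, and \eqref{eq:completion} is minus a Gram matrix.
\end{proof}

\subsection{Large critical matrices contain blocks of rank $k$}

We now turn to the exclusion of nonzero imaginary eigenvalues. The first step works for every $k\ge2$.

\begin{proposition}\label{prop:block}
Let $L>k\ge2$. Every $k$-critical matrix of sufficiently large order, depending only on $k$ and $L$, has a principal submatrix of order $L$ and rank $k$.
\end{proposition}

The proof passes to an infinite array in which all index sets of a given size satisfy the same polynomial identities, and then merges indices one at a time. Merging rests on the standard triangular criterion from the linear algebra method in combinatorics.

\begin{lemma}\label{lem:triangular}
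Let $F(x,y)=\sum_{s=1}^Nf_s(x)g_s(y)$, and suppose that $F(x_p,x_q)=0$ for all $p<q$. Then $F(x_p,x_p)\ne0$ for at most $N$ values of $p$.
\end{lemma}

\begin{proof}
Any finite set of such values indexes a nonsingular triangular submatrix of $(F(x_p,x_q))$, and this matrix has rank at most $N$.
\end{proof}

An array $(M_{ij})$ with a linearly ordered index set is {\em homogeneous} if, for every $m$ and every integer polynomial $F$ in $m^2$ variables, the equation $F(M_\sigma)=0$ holds for all $m$-sets $\sigma$ or for none.

A {\em place} of a field $K$ with values in a field $\Omega$ is a homomorphism from a valuation ring of $K$ to $\Omega$ whose kernel is the maximal ideal. Elements of the ring are called {\em finite}, and the others are sent to $\infty$. Places can be composed. By Chevalley's extension theorem, a homomorphism from a subring of $K$ to an algebraically closed field extends to a place with values in that field \cite[Chapter 5]{AM}. We apply places to polynomials coefficientwise.

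\begin{lemma}[merging two indices]\label{lem:merge}
Consider a homogeneous array indexed by $\QQ$, over an algebraically closed field of characteristic $0$. It has a subarray, relabeled in order as $(M_{ij})_{i,j=0,1,\dots}$, with the following property. There are an algebraically closed field $K$ containing its entries and a place $\psi:K\to K\cup\{\infty\}$ such that
\begin{equation}\label{eq:shift}
\psi(M_{ij})=M_{s(i)s(j)}\quad\text{for }\{i,j\}\ne\{0,1\},\qquad s(i)=\max(i-1,0),
\end{equation}
and each of $a=\psi(M_{01})$ and $b=\psi(M_{10})$ is either $\infty$ or fixed by $\psi$.
\end{lemma}

\begin{proof}
For $S\subset\QQ$, let $K_S$ be the algebraic closure, in the given field, of the field generated by the entries of $M_S$. Consider the $\QQ$-algebra generated by the entries with indices in $\{-1\}\cup\QQ_{\ge0}$, omitting $M_{-1,0}$ and $M_{0,-1}$. We claim that replacing the index $-1$ by $0$ defines a homomorphism on this algebra.

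A relation among the generators has the form $F(x_{-1},x_0)=0$. Here $x_p=(M_{pp},M_{p\sigma},M_{\sigma p})$ for some finite $\sigma\subset\QQ_{>0}$, and $F$ has coefficients that are polynomials in the entries of $M_\sigma$. By homogeneity, $F(x_p,x_q)=0$ for all $p<q\le0$. Lemma~\ref{lem:triangular} gives $F(x_p,x_p)=0$ for some $p\le0$, and homogeneity gives $F(x_0,x_0)=0$. This proves the claim.

Extend the homomorphism to a place $\phi$ with values in $K_{\QQ_{\ge0}}$, and put $a=\phi(M_{-1,0})$ and $b=\phi(M_{0,-1})$. Choose a nonempty finite set $B\subset\QQ_{>0}$ with $a,b\in K_{\{0\}\cup B}\cup\{\infty\}$. Choose rationals $0=j_0<j_1<\cdots<\min B$, and let $S=\{j_0,j_1,\dots\}\cup B$. The map that fixes $B$, sends $j_0$ to $-1$, and sends $j_l$ to $j_{l-1}$ for $l\ge1$ preserves order. By homogeneity it induces an embedding $\iota$ of the field generated by the entries of $M_S$.

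Take the $\QQ$-algebra generated by the entries of $M_S$, with any entry that $\phi\iota$ sends to $\infty$ replaced by its reciprocal. The map $\phi\iota$ sends this algebra into $K=K_S$. Extend its restriction to a place $\theta:K\to K\cup\{\infty\}$. Then $\theta$ acts on the indices $j_l$ as in \eqref{eq:shift}, and sends $M_{j_0j_1}$ and $M_{j_1j_0}$ to $a$ and $b$.

The place $\theta$ fixes the field $E$ generated by the entries of $M_{\{0\}\cup B}$. Valuation rings are integrally closed, so $\theta$ is finite on the algebraic closure of $E$ and permutes the roots of each polynomial over $E$. Hence some power $\theta^N$ fixes $a$ and $b$. Take $\psi=\theta^N$ and the subarray on $j_0,j_N,j_{2N},\dots$. It satisfies \eqref{eq:shift}, and $\theta^N(M_{j_0j_N})=\theta(M_{j_0j_1})=a$; likewise for $b$.
\end{proof}

\begin{lemma}\label{lem:pair}
Let $\psi$ be a place, and let $f=(z^2-c)g$ be a polynomial with finite coefficients. If $c$ is finite, then $z^2-\psi(c)$ divides $\psi(f)$. Otherwise $cg$ has finite coefficients and $\psi(f)=-\psi(cg)$. In particular, $\psi(f)$ is paired if it is nonzero and has degree at least $\deg f-1$.
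\end{lemma}

\begin{proof}
In the first case, divide by the monic polynomial $z^2-c$ over the valuation ring. In the second, $\psi(1/c)=0$, and we expand $-cg=f\cdot(1-z^2/c)^{-1}$ as a power series in $z$.
\end{proof}

\begin{proof}[{\bf Proof of Proposition~\ref{prop:block}}]
Suppose the statement fails. By Lemma~\ref{lem:local} and Ramsey's theorem, there are arbitrarily large $k$-critical matrices whose principal minors of order $k+1$ are all nonzero. They satisfy
\begin{equation}\label{eq:conditions}
R(M_\sigma)\ne0\ \ (|\sigma|\le k),\qquad R(M_\sigma)=0\ \ (|\sigma|>k),\qquad \det M_\sigma\ne0\ \ (|\sigma|=k+1).
\end{equation}
By Ramsey's theorem again, any finitely many instances of \eqref{eq:conditions} and of homogeneity can be satisfied over $\CC$. The compactness theorem gives a homogeneous array indexed by $\QQ$ that satisfies \eqref{eq:conditions}, over an algebraically closed field of characteristic $0$. This is the Ehrenfeucht--Mostowski construction \cite{EM}.

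Apply Lemma~\ref{lem:merge}, and write $d=M_{00}$, $x=M_{01}$ and $y=M_{10}$. Then $\psi(d)=d$, and $d\ne0$ by \eqref{eq:conditions}. For $[m]=\{1,\dots,m\}$ and $\alpha\in K[z]$, define
\[
p_m=\det(zI-M_{[m]}),\qquad q_m=M_{0[m]}\adj(zI-M_{[m]})M_{[m]0},\qquad f_m^\alpha=\alpha p_m-q_m,
\]
with $p_0=1$ and $q_0=0$. Thus $f_m^\alpha$ is the determinant of $zI-M_{\{0,\dots,m\}}$ with its first diagonal entry replaced by $\alpha$. By \eqref{eq:conditions}, the polynomial $f=f_k^{z-d}$ is paired.

For $m\ge1$, expand this determinant in $x$ and $y$:
\[
f_m^\alpha=F_0-xF_1-yF_2-xyF_3 .
\]
If $\psi(\alpha)=\alpha$, the $F_i$ have finite coefficients, and
\begin{equation}\label{eq:expand}
\begin{gathered}
\psi(F_0)=\alpha(z-d)p_{m-1}-(\alpha+z-d)q_{m-1},\\
\psi(F_1)=\psi(F_2)=q_{m-1},\qquad \psi(F_3)=p_{m-1}.
\end{gathered}
\end{equation}
To see this, treat $x,y$ as indeterminates and apply \eqref{eq:shift} to the other entries. Taking a Schur complement, with $r=q_{m-1}/p_{m-1}$, turns the determinant into
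\[
p_{m-1}\big[(\alpha-r)(z-d-r)-(x+r)(y+r)\big].
\]
We now obtain a contradiction for every value of $(a,b)$.

\medskip\noindent{\em Case 1: $a,b\ne\infty$ and $(a,b)\ne(d,d)$.}
Let $C_m$ be the $m\times m$ matrix with $d$ on the diagonal, $a$ above it and $b$ below it. Since $\psi$ fixes $a,b,d$, its $(m-1)$st power sends $M_{\{0,\dots,m-1\}}$ to $C_m$. Hence $R(C_m)=0$ for all $m>k$.

If $a=b$, the eigenvalues of $C_m$ are $d-a\ne0$ and $d+(m-1)a$. As $d\ne0$, we get $R(C_m)\ne0$ for large $m$. If $a\ne b$, we use the standard formula
\[
(a-b)\det(zI-C_m)=a(z-d+b)^m-b(z-d+a)^m .
\]
The finitely generated ring $\ZZ[a,b,d,(2d(a-b))^{-1}]$ has a finite residue field, say with $\ell$ elements. Let $m>k$ be a power of $\ell$. Over that field the formula gives $\det(zI-C_m)=z^m-d=(z-d)^m$. So $R(C_m)$ reduces to $(2d)^{m^2}\ne0$, a contradiction.

\medskip\noindent{\em Case 2: $a=b=d$.}
For positive integers $t$, put $\alpha_t=z/t-d$. Then \eqref{eq:expand} gives
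\[
\psi\big(f_m^{\alpha_t}\big)=\tfrac{t+1}{t}\,z\,f_{m-1}^{\alpha_{t+1}} .
\]
The degree is preserved, and $f_{m-1}^{\alpha_{t+1}}(0)=\pm\det M_{\{0,\dots,m-1\}}\ne0$ for $m\le k$. By Lemma~\ref{lem:pair}, if $f_m^{\alpha_t}$ is paired then so is $f_{m-1}^{\alpha_{t+1}}$. Starting from $f=f_k^{\alpha_1}$, we conclude that the linear polynomial $f_0^{\alpha_{k+1}}$ is paired, which is impossible.

\medskip\noindent{\em Case 3: $a=\infty$ or $b=\infty$.}
After transposing, we may assume $a=\infty$, so $x\ne0$. Also $y\ne0$. Otherwise the array is triangular by homogeneity, so $M_{ii}+M_{jj}=0$ for some $i<j\le k$, and applying $\psi^k$ gives $2d=0$.

For $m\ge1$, the coefficient of $z^{m-1}$ in $q_m$ is $Q_m=\sum_{i=1}^mM_{0i}M_{i0}$. If it vanished, homogeneity would make the corresponding sum vanish over any $m$ positive indices. All the terms would then be equal, and hence zero, contrary to $xy\ne0$. Thus $Q_m\ne0$ and $\deg q_m=m-1$.

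Put $\kappa=-1/(xy)$ if $b=\infty$, and $\kappa=-1/x$ otherwise. By \eqref{eq:expand},
\[
h:=\psi(\kappa f)=\begin{cases}p_{k-1}&\text{if }b=\infty,\\ bp_{k-1}+q_{k-1}&\text{otherwise.}\end{cases}
\]
Write $f=(z^2-c)g$. We claim that $c$ is finite. If not, Lemma~\ref{lem:pair} gives $h=\psi(\kappa'g)$ with $\kappa'=-c\kappa$. Now $g=z^{k-1}-Tz^{k-2}+\cdots$, where $T=\tr M_{\{0,\dots,k\}}$ satisfies $\psi(T)=2d+\tr M_{[k-1]}$. So the coefficients of $h$ obey
\[
h_{k-2}=-\big(2d+\tr M_{[k-1]}\big)\,h_{k-1}.
\]
If $b=\infty$, this says $2d=0$. Otherwise it says $Q_{k-1}=-2bd$, which forces $b\ne0$. But then $\psi$ sends the term $xy$ of $Q_{k-1}$ to $\infty$, while the other terms and $-2bd$ are finite. This proves the claim, so $h$ is paired.

If $b=\infty$, this contradicts $R(M_{[k-1]})\ne0$. Otherwise $f_{k-1}^{-b}=-h$ is paired, and \eqref{eq:expand} gives
\[
\psi\big(f_m^{-b}/x\big)=f_{m-1}^{-b}.
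\]
For $m\ge1$, the degree of $f_m^{-b}$ is $m$ if $b\ne0$, and $m-1$ if $b=0$. Each step with $m\ge2$ therefore lowers the degree by exactly one. By Lemma~\ref{lem:pair}, $f_1^{-b}$ is paired. Its degree is at most $1$, a contradiction.
\end{proof}

\subsection{From one block to the whole matrix}

\begin{proposition}\label{prop:critical}
For each $k\ge5$ there is $n_0(k)\ge k+2$ such that every $k$-critical matrix of order at least $n_0(k)$ has rank $k$.
\end{proposition}

\begin{proof}
Let $M$ be $k$-critical, and let $\beta$ be a set of $k+1$ indices. By Lemma~\ref{lem:local}, it suffices to show that $M_\beta$ is singular. If $M$ is large enough, Proposition~\ref{prop:block} gives a set $\tau$, disjoint from $\beta$ and as large as we wish in terms of $k$, with $\rank M_\tau=k$. Put $A=-M$. The matrix $A_{\beta\cup\tau}$ has rank at most $3k+2$, so we can write its entries as $v_pu_q$ with vectors of length $3k+2$.

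Let $\gamma\subset\beta$ have one or two elements, and put $m=k+1-|\gamma|$. Let $\mathbf t=(t_1,\dots,t_s)$ be positive integers with sum $m$. Given $p_1<\dots<p_s$ in $\tau$, form the {\em weighted submatrix} obtained from $A_{\gamma\cup\{p_1,\dots,p_s\}}$ by multiplying row $p_l$ by $t_l$. Its nonzero eigenvalues are those of
\begin{equation}\label{eq:sum}
\sum_{i\in\gamma}u_iv_i+\sum_{l=1}^st_l\,u_{p_l}v_{p_l}.
\end{equation}
By Ramsey's theorem we may shrink $\tau$, keeping it large, so that whether this submatrix is paired depends only on $(\gamma,\mathbf t)$. When it is, we call $(\gamma,\mathbf t)$ paired.

\medskip\noindent{\em Step 1: if $(\gamma,\mathbf t)$ is paired, it remains so when two consecutive weights are replaced by their sum.}
Fix all the indices except $p_l$ and $p_{l+1}$, leaving a long interval of $\tau$ for these two. The value of $P$ on the weighted submatrix is a polynomial in $(u_{p_l},v_{p_l})$ and $(u_{p_{l+1}},v_{p_{l+1}})$. Its degree and number of variables are bounded in terms of $k$. By Lemma~\ref{lem:triangular}, it also vanishes for some choice with $p_l=p_{l+1}$. For that choice, \eqref{eq:sum} shows that the characteristic polynomial is $z$ times that of the submatrix with merged weights. The latter has order at most $k$, so it is nonsingular, and therefore paired.

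\medskip\noindent{\em Step 2: $(\gamma,(1,\dots,1))$ is never paired.}
Suppose it is. If $|\gamma|=1$, merging all the weights gives a paired $2\times2$ matrix with positive trace, which is impossible.

So let $\gamma=\{i,j\}$ and $m=k-1\ge4$. Fix $p<q$ in $\tau$. For real $t$, let $A(t)$ be $A_{\{i,j,p,q\}}$ with rows $p$ and $q$ multiplied by $t$ and $m-t$. By Step 1, $A(t)$ is paired for $t=0,1,\dots,m$; at the endpoints, use the single weight $m$. Write
\[
\det(zI+A(t))=z^4+e_1z^3+e_2z^2+e_3z+e_4 .
\]
As polynomials in $t$, $e_1$ is nonzero of degree at most $1$, and $e_2$ has degree at most $2$. With $\Delta_\sigma=\det A_\sigma$, which is positive for $|\sigma|\le k$, we have
\[
e_3=t\Delta_{ijp}+(m-t)\Delta_{ijq}+t(m-t)(\Delta_{ipq}+\Delta_{jpq}),\qquad e_4=t(m-t)\Delta_{ijpq}.
\]
Expanding $(z^2-c)(z^2+e_1z+c')$ shows that
\[
H=e_1e_2e_3-e_3^2-e_1^2e_4
\]
vanishes whenever $A(t)$ is paired. Since $\deg H\le5$, there is a constant $C$ with
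\[
H(t)=C\,t(t-1)(t-2)(t-3)(t-4).
\]
The quadratic $e_3$ is strictly concave and positive on $[0,m]$, so it has roots $t_-<0$ and $t_+>m$. At both roots $e_4<0$, and hence $H=-e_1^2e_4\ge0$. The quintic product has opposite signs at $t_-$ and $t_+$, so $C=0$. But then $e_1$ vanishes at both roots, a contradiction.

\medskip
A marginal matrix that is not paired is singular. By Step 2 and the choice of $\tau$, all principal minors of order $k+1$ in $M_{\tau\cup\{i,j\}}$ vanish, for any $i,j\in\beta$. These matrices have rank $k$ by Lemma~\ref{lem:local}. For a fixed $k$-subset $\rho$ of $\tau$, we obtain $M_\beta=M_{\beta\rho}M_\rho^{-1}M_{\rho\beta}$. Thus $M_\beta$ is singular.
\end{proof}

\section{Maximally flexible networks}\label{sec:networks}

We first construct networks with many flexible cliques, and then apply the results of Section~\ref{sec:matrices}. A network will be specified by its matrix $M$, since the choice of $D$ plays no further role.

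\subsection{A supply of flexible networks}\label{sec:damped}

Call a network {\em $r$-damped} if, for every clique $\sigma$, the matrix $M_\sigma$ has rank $\min(|\sigma|,r)$ and has that many eigenvalues with negative real part, counted with multiplicity. The next lemma extends the result of \cite{CDI} that networks with a rank $1$ completion are maximally flexible.

\begin{lemma}\label{lem:damped}
In a $k$-damped network, every clique of more than $k$ neurons is flexible.
\end{lemma}

\begin{proof}
We first show that an $r$-damped network is a limit of $(r+1)$-damped networks. Put $A=-M$ and $w_p=\e^p$ for small $\e>0$. Let $A'$ agree with $A+ww^T$ on the diagonal and on the edges of $G$, and be zero elsewhere. Cliques of size at most $r$ remain stable for $M'=-A'$. If $\rho$ is a clique of size $r+1$ with least element $i$, then
\begin{equation}\label{eq:raise}
\det A'_\rho=w_\rho^T\adj(A_\rho)w_\rho=w_i^2\big(\det A_{\rho\setminus\{i\}}+O(\e)\big)>0.
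\end{equation}
For any clique $\sigma$ of size greater than $r$, we have $\rank A'_\sigma\le r+1$. Thus $\det(zI+A'_\sigma)=z^{|\sigma|-r-1}g(z)$, where $g$ is real and monic of degree $r+1$. By \eqref{eq:raise}, $g(0)>0$. Now $r$ roots of $g$ are close to the nonzero eigenvalues of $M_\sigma$. The remaining root is close to $0$, so it is real, and $g(0)>0$ makes it negative. Hence $M'$ is $(r+1)$-damped.

A $k$-damped network is therefore a limit of $r$-damped networks for every $r\ge k$. Let $\sigma$ be a clique of size $r>k$. In an $r$-damped network, $\sigma$ is stable and all larger cliques are singular, so $\sigma$ is maximally stable. In an $(r-1)$-damped network, $\sigma$ is marginal and its proper subsets are stable. Adding a small positive multiple of the identity makes it minimally unstable.
\end{proof}

Take vectors in general position in $\RR^k$, and restrict minus their Gram matrix to the diagonal and the edges of $G$. The resulting network is $k$-damped. Since stable cliques cannot be flexible, a network in $\sN_k(G)$ is maximally flexible exactly when all its cliques of size greater than $k$ are flexible. In that case $M_\sigma$ is $k$-critical for every clique $\sigma$.

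\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:random}}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}}]
A rank $k$ completion makes every $(k+1)$-clique singular, so none is oscillatory. Conversely, suppose there is no oscillatory clique. By Lemma~\ref{lem:local}, $M$ is locally of rank $k$, and Proposition~\ref{prop:completion} gives a unique rank $k$ completion.

It remains to rule out an oscillatory clique $\sigma$ in the four cases. The matrix $M_\sigma$ would be paired and would have nonreal eigenvalues. In case (a), a paired $2\times2$ matrix has trace zero, whereas $\tr M_\sigma<0$. In case (b), all eigenvalues are real.

In case (c), $P(\Lambda_\sigma M_\sigma)=0$ for all diagonal $\Lambda$ near the identity, and hence for all diagonal $\Lambda$. Set one diagonal entry of $\Lambda_\sigma$ to $0$ and the others to $1$. The eigenvalues are then $0$ and those of a stable matrix. No two of them sum to zero, a contradiction.

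In case (d), $\sigma$ lies in a clique $\rho$ of size $n_0(k)$. Proposition~\ref{prop:critical} gives $\rank M_\rho=k$, so $M_\sigma$ is singular.
\end{proof}

\begin{proof}[{\bf Proof of Corollary~\ref{cor:random}}]
By Chernoff's inequality and a union bound, with high probability every set of $s\le k+2$ vertices has at least $np^s/2$ common neighbors. Suppose $s\le k+1$, and condition on a common neighborhood of size $m\ge np^s/2$. It induces a random graph with edge probability $p$, and $mp\ge n^{1-\alpha(k+2)}/2$. This graph is disconnected with probability at most $\sum_{l\ge1}(me^{-mp/2})^l$, which decays faster than any power of $n$. So with high probability all these common neighborhoods are connected.

Let $|\tau|<k$, and fix a vertex $o$ of $\lk\tau$. Each vertex $i$ of $\lk\tau$ is reached from $o$ by a walk of length two in $\lk\tau$. All such walks are homotopic in $X(\lk\tau)$, because the common neighborhood of $\tau\cup\{o,i\}$ is connected. For an edge $ij$ of $\lk\tau$, choose a common neighbor $w$ of $\tau\cup\{o,i,j\}$. The loop $o,w,i,j,w,o$ is null-homotopic, and these loops generate the fundamental group. Thus $X(\lk\tau)$ is simply connected, and $(T_k)$ holds.

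If $\alpha<1/n_0(k)$, then with high probability every set of fewer than $n_0(k)$ vertices has a common neighbor. Every $(k+1)$-clique then extends to an $n_0(k)$-clique, and Theorem~\ref{thm:main}(d) applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp} and Corollary~\ref{cor:one}}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:sharp}}]
($\Rightarrow$) By Lemma~\ref{lem:local}, a symmetric maximally flexible network on $\st\tau$ is locally of rank $k$ and definite. The graph $\lk\tau$ satisfies $(O_{k-|\tau|})$. Apply Proposition~\ref{prop:completion} to $M/\tau$, and use (S1).

($\Leftarrow$) Suppose $(O_k)$ fails, and choose a largest clique $\tau$ at which it fails. Put $r=k-|\tau|$ and $L=\lk\tau$. If $L$ is empty, then $\st\tau$ has fewer than $k$ vertices, and no network on it has a rank $k$ completion. So assume $L$ is nonempty. By the choice of $\tau$, the link in $L$ of each clique $\rho$ with $0<|\rho|<r$ satisfies $(O_{r-|\rho|})$. As in Proposition~\ref{prop:completion}, Lemma~\ref{lem:glue} then applies to every definite partial matrix on $L$ that is locally of rank $r$.

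Let $g$ be an $O(r)$-valued cocycle on $L$. Choose generic vectors $y_p\in\RR^{|\tau|}$ for $p\in\st\tau$ and $w_p\in\RR^r$ for $p\in L$. For equal or adjacent $p,q$ in $\st\tau$, set
\[
M_{pq}=-y_p^Ty_q-w_p^Tg_{pq}w_q,
\]
omitting the second term if $p$ or $q$ lies in $\tau$. Let $\rho$ be a clique of $L$ and let $i\in\rho$. Then $-M_{\tau\cup\rho}$ is the Gram matrix of the vectors $(y_p,0)$ for $p\in\tau$ and $(y_p,g_{ip}w_p)$ for $p\in\rho$. Any $k$ or fewer of these are independent. So this symmetric network is $k$-damped, and it is maximally flexible by Lemma~\ref{lem:damped}. The $y_p$ with $p\in\tau$ form a basis of $\RR^{|\tau|}$, so $(M/\tau)_{pq}=-w_p^Tg_{pq}w_q$.

If $L$ is disconnected, take every $g_{pq}$ to be the identity. Then $(-w_p^Tw_q)$ is a rank $r$ completion of $M/\tau$. Negating the $w_p$ on one component gives a different one.

If $L$ is connected, we can choose $g$ nontrivial. The completion of $M/\tau$ on the star of $i$ in $L$ is given by $u^i_p=g_{ip}w_p$ and $v^i_p=-(u^i_p)^T$. The cocycle of Lemma~\ref{lem:glue} is therefore $g$ itself, and $M/\tau$ has no rank $r$ completion.

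In both cases, (S1) shows that $M$ does not have exactly one rank $k$ completion.
\end{proof}

\begin{proof}[{\bf Proof of Corollary~\ref{cor:one}}]
If $H^1(X(G);\ZZ_2)=0$, then $H_1(X(G);\ZZ)$ is finite of odd order, and has no nontrivial homomorphism to $\GL_1(\RR)$. Each component of $G$ thus satisfies $(T_1)$. By Lemma~\ref{lem:local} and Proposition~\ref{prop:completion}, a maximally flexible network has a completion $(v_pu_q)$ on each component, with scalars $v_p,u_q$. The same formula completes the whole network.

Otherwise, take a nontrivial cocycle $g$ with values in $\{\pm1\}$, and set $M_{pq}=-g_{pq}$ for equal or adjacent $p,q$. This network is $1$-damped, hence maximally flexible. A rank $1$ completion would give $g_{pq}=h_p/h_q$ with nonzero real $h_p$. The signs of the $h_p$ would then trivialize $g$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unconstrained}}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:unconstrained}}]
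(i) The matrix $M$ is $k$-critical, so this is Proposition~\ref{prop:critical}.

\medskip\noindent
(ii) We change one entry of a rank $2$ matrix. Let
\[
v_1=(1,0),\quad v_2=(0,1),\quad v_l=t_l(1+x_l,1),\qquad
u_1=\binom10,\quad u_2=\binom{-1}{1},\quad u_l=\binom{x_l}{1}
\]
for $3\le l\le n$. Put $A_{pq}=v_pu_q$, except that $A_{12}=v_1u_2+10$, and let $M=-A$. Then $\rank A\le3$. When $x_l=0$ and $t_l=t$,
\[
A_{\{1,2,l\}}=\begin{pmatrix}1&9&0\\0&1&1\\t&0&t\end{pmatrix},\qquad
\det(zI+A_{\{1,2,l\}})=\chi_t(z):=(z+1)^2(z+t)+9t .
\]
A cubic $z^3+e_1z^2+e_2z+e_3$ with positive coefficients has all its roots in the open left half-plane if $e_1e_2>e_3$, by the Routh--Hurwitz criterion. It equals $(z+e_1)(z^2+e_2)$ if $e_1e_2=e_3$. For $\chi_t$ we have
\[
e_1e_2-e_3=(2t-1)(t-2).
\]
Choose the $x_l$ distinct and small. By the implicit function theorem, we can choose $t_l$ near $2$ so that $e_1e_2=e_3$ for each triple $\{1,2,l\}$. These triples are marginal and nonsingular, so $\rank M=3$.

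All principal minors of $A$ of orders $1$ and $2$ are positive. For $l,l'\ge3$ this follows from $\det A_{\{l,l'\}}=t_lt_{l'}(x_l-x_{l'})^2$, and for the others from continuity. Thus the network lies in $\sN_2(K_n)$. If $|\sigma|\ge2$ and $\sigma\not\supset\{1,2\}$, then $M_\sigma$ has rank $2$, and the same positivity gives it two eigenvalues with negative real part. If $\sigma$ consists of $1,2$ and $s\ge2$ further indices, its characteristic polynomial is $z^{s-1}$ times a cubic close to $\chi_{2s}$. So it has three eigenvalues with negative real part.

We claim that $M$ is a limit of $3$-damped networks. First increase each $t_l$ slightly. This makes the triples $\{1,2,l\}$ stable and preserves the properties in the preceding paragraph. Next, put
\[
A'=(v_pu_q)+w\,w'^{\,T},\qquad w_p=w'_p=\e^p\quad\text{except that }w_1=10,\ w'_2=1 .
\]
Then $\rank A'\le3$, and $A'\to A$ as $\e\to0^+$. Sets that properly contain $\{1,2\}$ keep their three eigenvalues in the open left half-plane. If $\rho\not\supset\{1,2\}$ is a triple with least element $i$, then as in \eqref{eq:raise},
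\[
\det A'_\rho=w_iw'_i\big(\det A_{\rho\setminus\{i\}}+O(\e)\big)>0 .
\]
The argument following \eqref{eq:raise} now applies to every $\sigma\not\supset\{1,2\}$ of size at least $3$. Hence $-A'$ is $3$-damped, which proves the claim.

By its definition, flexibility of a clique passes to limits of networks. So Lemma~\ref{lem:damped} shows that every set of at least four neurons is flexible for $M$. Every triple is maximally stable in the $3$-damped approximations, and minimally unstable for $M+\delta I$ with small $\delta>0$. Therefore $M$ is maximally flexible in $\sN_2(K_n)$.

\medskip\noindent
(iii) We use the classical negative feedback loop, whose three-neuron case appears in \cite{CDI}. Let $n=k+1\ge3$, and let $C$ be the permutation matrix of an $n$-cycle with one nonzero entry negated. Its eigenvalues are the $n$th roots of $-1$, and its proper principal submatrices are nilpotent. So
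\[
M=-I+\sec(\pi/n)\,C
\]
is marginal and nonsingular, and its proper principal submatrices are stable. The perturbations $M\mp\delta I$ show that the full set of neurons is flexible. Thus $M$ is maximally flexible in $\sN_k(K_{k+1})$ and has rank $k+1$.
\end{proof}

\end{document}
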